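# Linear Bandits Beyond Ellipsoids: The Fastest Possible Learning Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the part of the regret of a linear bandit that remains when the noise vanishes. On ellipsoids, Zhang, Hadiji and Combes (2025) showed that it is of order $d\|\theta\|$, where $d$ is the dimension and $\theta$ the unknown parameter. We determine how much faster learning can be on any other action set. We first prove that, on every action set and for every algorithm, the worst-case regret of round $t\le d/10$ over $\|\theta\|\le B$ is $\Omega(B\min(1,d/(t\log d)^2))$. The logarithm disappears for $t\le d^{2/3}/200$. This follows from a bound valid for every norm on $\mathbb R^d$: finding an $\varepsilon$-optimal direction takes $\Omega(\sqrt{d/\varepsilon}/\log(1/\varepsilon))$ exact adaptive linear measurements, for $1/d\le\varepsilon\le1/500$. We then show that an algorithm based on the Lanczos method attains the rate $d/t^2$, up to logarithms, on the nuclear-norm ball. Hence no action set allows a polynomially better learning curve than the accelerated rate of eigenvalue computation.

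## 1 Introduction

### 1.1 Model

The action set $\mathcal X\subset\mathbb R^d$, with $d\ge2$, is compact and is not contained in an affine hyperplane. In round $t$ the learner plays $x_t\in\mathcal X$ and observes $y_t=x_t^\top\theta+z_t$. The $z_t$ are independent $\mathcal N(0,\sigma^2)$ variables, and $\sigma\ge0$ is known. All procedures are measurable and may be randomized. Define

$$\operatorname{gap}_\theta(x)=\max_{x'\in\mathcal X}(x'-x)^\top\theta,\qquad r_t(\theta)=\mathbb E[\operatorname{gap}_\theta(x_t)],\qquad R_T(\theta)=\sum_{t=1}^T r_t(\theta).$$

We call $t\mapsto r_t(\theta)$ the learning curve. The size of the parameter is measured by the norm

$$\|\theta\|=\tfrac12\max_{x,x'\in\mathcal X}(x-x')^\top\theta .$$

On the ellipsoid $\{x:\|x-c\|_{A^{-1}}\le1\}$, this is the quantity $\|\theta\|_A$ of Zhang et al. (2025).

We write $|\cdot|$ for the Euclidean norm, $\Pi_E$ for the orthogonal projection onto a subspace $E$, and $g$ for a standard Gaussian vector. The symbols $O$ and $\Omega$ hide only universal constants.

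### 1.2 Our contribution

Zhang et al. (2025) obtain regret $O(d\sigma\sqrt T+d\|\theta\|)$ on ellipsoids, and their Proposition 2.1 shows that the second term is needed there. They explain this by the idea that each of the $d$ directions has to be tried. That explanation does not refer to the shape of $\mathcal X$, so we ask how much of it holds for all action sets.

Our main result is that, on every action set, every algorithm satisfies

$$\sup_{\|\theta\|\le B}r_t(\theta)=\Omega\Big(B\min\Big(1,\frac{d}{t^2\log^2d}\Big)\Big)\qquad\text{for }t\le d/10 .$$

Conversely, in every dimension there is a convex action set on which one algorithm, given no bound on $\|\theta\|$, achieves

$$r_t(\theta)=O\Big(\|\theta\|\min\Big(1,\frac{d\log^2d}{t^2}\Big)\Big)\qquad\text{for all }t,\text{ when }\sigma=0 .$$

These bounds show how far the term $d\|\theta\|$ can be improved by changing the action set. Up to logarithms, its coefficient can be lowered to $\sqrt d$ and no further. Within the explore-then-commit analysis of Zhang et al., the best coefficient is $\min(d,(dT)^{1/3})$ for $T\ge\sqrt d$.

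### 1.3 Linear queries and solvers

The lower bound holds even if the learner may measure $\theta$ outside $\mathcal X$. Let $\|\cdot\|$ be any norm on $\mathbb R^d$ and $K$ its dual unit ball, so that $\|\theta\|=\max_{x\in K}x^\top\theta$.

**Definition 1.1.** For $k\ge1$, a *$(k,\varepsilon)$-solver* makes at most $k$ adaptive queries $q\in\mathbb R^d$, each answered by $q^\top\theta$. It returns a point $x\in K$ in the span of its queries, and satisfies

$$\mathbb P\big(x^\top\theta\ge\|\theta\|-\varepsilon\big)\ge15/16\qquad\text{whenever }\|\theta\|\le1 .$$

The span condition costs at most one extra query. The definition is invariant under linear changes of coordinates. Dividing the answers by $B$ gives error $\varepsilon B$ on $\{\|\theta\|\le B\}$.

A bandit algorithm with $\sup_{\|\theta\|\le B}r_t(\theta)\le\rho B$ yields a $(2t,16\rho)$-solver. Indeed, simulate it on $\theta$ and on $-\theta$, generating the noise internally, and let $x_t,x_t'$ be its two actions in round $t$. Then

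$$\|\theta\|-\tfrac12(x_t-x_t')^\top\theta=\tfrac12\big(\operatorname{gap}_\theta(x_t)+\operatorname{gap}_{-\theta}(x_t')\big),$$

and Markov's inequality applies. The same conclusion follows from $\sup R_t(\theta)\le\rho Bt$, by using a uniformly random round.

### 1.4 Related Work

**Dependence on the norm.** Besides Zhang et al. (2025), Gales et al. (2022) handle an unknown $\|\theta\|$, with an additive term at least linear in $d$.

**Lower bounds for every action set.** The closest result is due to Krieg (2026). He shows that estimating any norm on $\mathbb R^{2n}$ over its unit ball, from $n$ adaptive linear measurements, incurs error $\Omega(1/n)$. For solvers this gives $k=\Omega(\min(d,1/\varepsilon))$, and for bandits a learning curve of $\Omega(B/t)$. We improve the latter by a factor $d/t$, up to logarithms, for $\sqrt d\le t\le d/10$. Maiti et al. (2026) show that every action set requires $\Omega(\sigma^2d/\varepsilon^2)$ samples to identify an $\varepsilon$-optimal action. That bound vanishes with the noise.

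**Matrix problems.** Simchowitz et al. (2018) and Braverman et al. (2020) prove lower bounds for eigenvalue problems with matrix-vector queries. Kacham and Woodruff (2023) bound the number of rounds needed with general linear measurements. These proofs use specific random matrix ensembles, which are unavailable for an arbitrary norm.

**Borrowed tools.** Our lower bound uses the maximal-determinant argument of Lewis (1979). The way it balances two estimates is inspired by Figiel et al. (1977). Our upper bound combines known ingredients:

- the rate of the Lanczos method from a random start (Kuczyński and Woźniakowski, 1992);
- the use of matrix iterations in bandits (Huang et al., 2021);
- the identification of Gaussian measurement noise with a perturbation of the matrix (Kacham and Woodruff, 2023).

## 2 Regret lower bound

**Theorem 2.1.** *For any action set, any $\sigma\ge0$, any algorithm, any $B>0$ and any $1\le t\le d/10$,*

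$$\sup_{\|\theta\|\le B}r_t(\theta)=\Omega\Big(B\min\Big(1,\frac d{t^2\log^2d}\Big)\Big).$$

*If $t\le d^{2/3}/200$, the factor $\log^2d$ can be removed.*

The core of the result is the following statement about norms.

**Theorem 2.2.** *For any norm on $\mathbb R^d$ and any $\varepsilon\in[1/d,1/500]$, every $(k,\varepsilon)$-solver satisfies*

$$k=\Omega\Big(\frac{\sqrt{d/\varepsilon}}{\log(1/\varepsilon)}\Big).$$

The idea is to add a hidden Gaussian perturbation to a random parameter, and then to run the solver many times with fresh, known noise in the directions not yet queried. With constant probability, each run either removes directions in which the norm is sensitive or finds a direction correlated with the hidden perturbation. The first outcome cannot occur too often unless half of the space has been queried. The second cannot occur too often because the perturbation has little effect on the prior density.

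We use three auxiliary lemmas, proved in Appendix B. The third is a version of Krieg's bound.

**Lemma 2.1.** *Let $q_1,\dots,q_d$ be orthonormal, with $q_i$ a function of $y_1,\dots,y_{i-1}$. Then $y\mapsto\sum_iy_iq_i$ is a bijection that preserves the Lebesgue and standard Gaussian measures. Consequently, if a deterministic procedure makes a bounded number of adaptive queries to $\theta$, and $E(\theta)$ is their orthogonal complement, then:*

*(a) when $\theta$ is standard Gaussian, $\Pi_{E(\theta)}\theta$ is standard Gaussian on $E(\theta)$ given the answers;*

*(b) for fixed $b\in\mathbb R^d$, the map $\theta\mapsto\theta+\Pi_{E(\theta)}b$ preserves both the answers and Lebesgue measure.*

**Lemma 2.2.** *For a norm $N$ and $p\ge2$, let $m(E)=(\mathbb E\,N(\Pi_Eg)^p)^{1/p}$.*

*(a) We have $\mathbb E\,N(b+\Pi_Eg)^p\ge m(E)^p$ for every $b$. In particular, $m$ is nondecreasing in $E$.*

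*(b) We have $\mathbb E\big[N(\Pi_Eg)^p\,\mathbf 1\{N(\Pi_Eg)>6m(E)\}\big]\le2^{-p}m(E)^p$.*

*(c) After a linear change of coordinates, $m(\mathbb R^d)=1$ and $m(E)\ge\dim(E)/d$ for every $E$.*

**Lemma 2.3.** *Every $(k,\varepsilon)$-solver satisfies $k(\varepsilon+2/d)\ge4/5$.*

**Proof of Theorem 2.2.** If $\varepsilon d\le\log^2(1/\varepsilon)$, Lemma 2.3 gives $k\ge4/(15\varepsilon)$, which suffices. Otherwise set

$$\Delta=500\,\varepsilon d\le d,\qquad L=\lfloor\log_2(1/\varepsilon)\rfloor,\qquad p=2\lceil C_0\sqrt\Delta\,\rceil,$$

where $C_0\ge2^{11}$ is a universal constant chosen at the end. It is enough to show that $8pLk>d/2$, so assume the opposite.

Choose coordinates by applying Lemma 2.2(c) to $\|\cdot\|$ and $p$. Rescale the solver so that it has error $\Delta/2$ on inputs of norm at most $250d$.

*A local norm.* Draw $\theta_0$ from the density $\pi(\theta)\propto e^{-\|\theta\|}$. The variable $\|\theta_0\|$ has a Gamma law with mean $d$, so $\mathbb P(\|\theta_0\|\le2d)\ge1/2$. Define

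$$w(x)=\Delta+\|\theta_0\|-x^\top\theta_0,\qquad N(\xi)=\max_{x\in K}\frac{|x^\top\xi|}{w(x)},\qquad m(E)=\big(\mathbb E_g\,N(\Pi_Eg)^p\big)^{1/p}.$$

When $\|\theta_0\|\le2d$, we have $\Delta\le w\le5d$ on $K$. Hence $\|\xi\|/(5d)\le N(\xi)\le\|\xi\|/\Delta$, and

$$m(\mathbb R^d)\le\frac1\Delta,\qquad m(E)\ge\frac1{10d}\quad\text{whenever }\dim E\ge d/2. \tag{1}$$

*The experiment.* We run phases $\ell=0,\dots,L-1$. Phase $\ell$ uses the scale $a=2^\ell\Delta/4$. Let $E_0$ be the orthogonal complement of all queries from earlier phases, and write $\Pi_j$ for $\Pi_{E_j}$. The phase draws fresh independent standard Gaussian vectors $g_0,\dots,g_{4p}$ and sets

$$\theta_1=\theta_0+a\Pi_0g_0 .$$

Step $j=1,\dots,4p$ proceeds as follows.

1. Put $\xi_j=32a\,\Pi_{j-1}g_j$.
2. For each sign $s=\pm1$, run the solver on $\theta_1+s\xi_j$ with a fresh seed. Call its output $x_j^s$.
3. Let $E_j$ consist of the vectors of $E_{j-1}$ orthogonal to the queries of both runs.

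Let $u_j^s=\Pi_{j-1}x_j^s/|\Pi_{j-1}x_j^s|$, with $0/0=0$. We call step $j$ a *hit* if, for some $s$,

$$s\,(u_j^s)^\top g_j\ge\sqrt p/32 .$$

We then set $u_j=u_j^s$, choosing $s=1$ if both signs work. Since $u_j\in E_{j-1}$ and $u_j\perp E_j$, these vectors are orthonormal. We call step $j$ a *drop* if $m(E_j)^p\le m(E_{j-1})^p/2$.

We say that the phase *stalls* if

$$\|\theta_0\|\le2d,\qquad a\,m(E_0)\le1/4,\qquad a\,m(E_{4p})>1/8 .$$

We will show that this has probability at most $Ce^{-cp}$, for universal constants $C,c>0$ that do not depend on $C_0$.

*Part 1: a stalled phase has many hits.* Condition on $\theta_0$ and on the earlier phases, and suppose that the first two conditions for stalling hold. By Markov's inequality,

$$N(\theta_1-\theta_0)\le1/2 \tag{2}$$

except with probability $2^{-p}$. Condition further on a value of $g_0$ satisfying (2) and on the steps before $j$. Suppose that $a\,m(E_{j-1})>1/8$, so that

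$$\mu:=\big(\mathbb E\,N(\xi_j)^p\big)^{1/p}=32a\,m(E_{j-1})\in(4,8].$$

A standard normal variable has $L^p$ norm at least $\sqrt p/2$. Since $N(\xi)\ge|x^\top\xi|/w(x)$, it follows that

$$32a\,|\Pi_{j-1}x|\le16\,w(x)/\sqrt p\qquad\text{for every }x\in K. \tag{3}$$

Consider a value of $g_j$ with $2\le N(\xi_j)\le48$. Both inputs then have norm at most $2d+5d(1/2+48)\le250d$. Choose $x\in K$ and $s$ such that $s\,x^\top\xi_j\ge2w(x)$. By (2),

$$\|\theta_1+s\xi_j\|\ge x^\top\theta_0+\tfrac32w(x)\ge\|\theta_0\|+\tfrac32\Delta .$$

So, with probability at least $15/16$, the output $x'=x_j^s$ satisfies

$$x'^\top(\theta_1+s\xi_j)\ge\|\theta_0\|+\Delta=x'^\top\theta_0+w(x').$$

By (2) again, this gives $s\,x'^\top\xi_j\ge w(x')/2$. By (3), the step is then a hit.

We now split according to whether $N(\xi_j)$ is below $2$, in $[2,48]$, or above $48$. Using Lemma 2.2(b) for the last case,

$$\mathbb E\big[N(\xi_j)^p\,\mathbf 1\{\text{no hit}\}\big]\le2^p+\frac{\mu^p}{16}+2^{-p}\mu^p\le\frac{\mu^p}8 .$$

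The seeds and answers of step $j$ determine whether it is a hit, because each output lies in the span of its run's queries. Given these data, Lemma 2.1(a) shows that $\xi_j$ is a fixed vector plus $32a$ times a standard Gaussian vector on $E_j$. By Lemma 2.2(a), the conditional mean of $N(\xi_j)^p$ is at least $(32a\,m(E_j))^p$. Therefore

$$\mathbb E\Big[\frac{m(E_j)^p}{m(E_{j-1})^p}\,\mathbf 1\{\text{no hit}\}\Big]\le\frac18 ,$$

and the step is a hit or a drop with probability at least $3/4$.

Call step $j$ good if it is a hit, a drop, or has $a\,m(E_{j-1})\le1/8$. By the Azuma–Hoeffding inequality, at least $2p$ of the $4p$ steps are good, except with probability $e^{-p/2}$. A stalled phase has no step of the third kind and fewer than $p$ drops. It therefore has at least $p$ hits.

*Part 2: hits reveal the hidden perturbation.* We no longer condition on $g_0$. Condition only on $\theta_0$, the earlier phases, $g_1,\dots,g_{j-1}$, and the seeds and answers of the steps before $j$. This fixes $(\Pi_0-\Pi_{j-1})g_0$. By Lemma 2.1(a),

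$$G=\Pi_{j-1}g_0\qquad\text{and}\qquad G'=\Pi_{j-1}g_j$$

are independent standard Gaussian vectors on $E_{j-1}$.

The vector $u_j^s$ depends only on the seed of its run and on $G+32sG'$. It is therefore independent of $32G-sG'$, which is uncorrelated with $G+32sG'$. So, given $u_j^s$, the variable $(u_j^s)^\top(32g_0-sg_j)$ is centered Gaussian with variance at most $1025$.

Except with probability $8p\exp(-2^{-24}p)$, all $8p$ of these variables exceed $-\sqrt p/64$. In that case every hit satisfies $u_j^\top g_0\ge2^{-11}\sqrt p$.

Let $v$ be $p^{-1/2}$ times the sum of the $u_j$ over the first $p$ hits, with $v=0$ if there are fewer. Then $|v|\le1$. Outside the exceptional events above, a stalled phase satisfies

$$v^\top g_0\ge2^{-11}p\qquad\text{and}\qquad\|\theta_1\|\le\|\theta_0\|+\Delta. \tag{4}$$

The second inequality holds because (2) gives $x^\top\theta_1\le x^\top\theta_0+w(x)$ for all $x\in K$.

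*Part 3: the event (4) is unlikely.* Fix all randomness other than $\theta_0$ and the current $g_0$. The earlier phases now form a deterministic query procedure on $\theta_0$, since their perturbations only add known offsets to the answers. Thus $E_0=E(\theta_0)$.

By Lemma 2.1(b), we also have $E_0=E(\theta_1)$. The definition of a hit does not involve $w$ or $N$, so $v$ is a function $v(\theta_1)$ of $\theta_1$ alone. By the same lemma, for each value of $g_0$ the map $\theta_0\mapsto\theta_1$ preserves Lebesgue measure.

On the event (4) we have $\pi(\theta_0)\le e^\Delta\pi(\theta_1)$. Changing variables gives

$$\mathbb P\big(\text{(4) holds}\big)\le e^\Delta\int\pi(\theta)\,\mathbb P\big(v(\theta)^\top g_0\ge2^{-11}p\big)\,d\theta\le e^{\Delta-2^{-23}p^2}\le e^{-2^{-24}p^2}.$$

Adding the four exceptional probabilities proves the claimed bound $Ce^{-cp}$.

*Conclusion.* We have $p\ge C_0\log(1/\varepsilon)$, so $LCe^{-cp}<1/2$ when $C_0$ is large enough. With positive probability, therefore, $\|\theta_0\|\le2d$ and no phase stalls.

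By (1), the first phase starts with $a\,m(E_0)\le1/4$. Since $a$ doubles between phases, so does every later phase, by induction. The final subspace $E$ then satisfies

$$m(E)\le\frac{2^{-L}}\Delta\le\frac1{250d}.$$

But at most $8pLk\le d/2$ queries were made, which contradicts (1). ∎

When $\varepsilon\ge d^{-1/3}$, a Gaussian prior suffices and removes the logarithm. The proof is in Appendix B.

**Proposition 2.1.** *For any norm and any $0<\varepsilon\le1/144$, every $(k,\varepsilon)$-solver satisfies $k\ge\frac1{96}\min(\sqrt{d/\varepsilon},\,d^{2/3})$.*

**Proof of Theorem 2.1.** Let $\varepsilon=16\sup r_t(\theta)/B$. By Section 1.3 there is a $(2t,\varepsilon)$-solver. Since $t\le d/10$, Lemma 2.3 gives $\varepsilon\ge2/d$. If $\varepsilon>1/500$ we are done. Otherwise Theorem 2.2 gives $\varepsilon=\Omega(d/(t\log d)^2)$. When $t\le d^{2/3}/200$, Proposition 2.1 gives $\varepsilon=\Omega(d/t^2)$. ∎

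The case of constant accuracy bounds the cumulative regret.

**Corollary 2.1.** *On any action set, every algorithm has $\sup_{\|\theta\|\le B}R_T(\theta)=\Omega(B\min(T,\sqrt d))$.*

**Proof.** For $T\le\sqrt d/200$, Proposition 2.1 rules out a $(2T,1/144)$-solver, so $\sup R_T\ge BT/2304$. Larger horizons follow because $R_T$ is nondecreasing. For bounded $d$, use $r_1(\theta)+r_1(-\theta)=2\|\theta\|$. ∎

## 3 The LTO algorithm

We now construct an action set on which Theorem 2.1 is tight up to logarithms.

Let $n=\lceil\sqrt d\,\rceil$, and identify $\mathbb R^d$ with the $n\times n$ matrices supported on a fixed set of $d$ entries. Let $\mathcal X_d$ be the orthogonal projection of the nuclear-norm unit ball onto this space. Then $\|\theta\|$ is the operator norm of $\theta$. The set $\mathcal X_d$ is convex and symmetric, and it lies between the Euclidean balls of radii $n^{-1/2}$ and $1$.

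### 3.1 Algorithm description

The algorithm LTO (Lanczos-Then-Optimism) is built on the following procedure for exact queries.

Draw $v_0$ uniformly from the unit sphere of $\mathbb R^n$, and multiply alternately by $\theta$ and $\theta^\top$. Each product costs $n$ queries. Write $M=\theta^\top\theta$. After $2j+1$ products, we know $\theta$ on the space

$$\mathcal K_j=\operatorname{Span}(v_0,Mv_0,\dots,M^jv_0).$$

Take a unit vector $v\in\mathcal K_j$ maximizing $|\theta v|$, and recommend the projection of $(\theta v)v^\top/|\theta v|$ onto $\mathbb R^d$. This action has reward $|\theta v|$. Recommend $0$ initially, and whenever $\theta v=0$.

Orthonormalize the queries as they arise, skipping the redundant ones. After $j=n$, complete them to an orthonormal basis $q_1,\dots,q_d$. Let $\hat x_i$ be the latest recommendation before query $q_i$.

**Phase 1** (Lanczos, rounds $1$ to $2d$). In rounds $2i-1$ and $2i$, play the two actions

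$$\Big(1-\frac1d\Big)\hat x_i\pm\frac{q_i}{d\sqrt n}\ \in\mathcal X_d .$$

Give $\tilde y_i=\frac12d\sqrt n\,(y_{2i-1}-y_{2i})$ to the procedure as the answer to $q_i$. At the end, set $\tilde\theta=\sum_i\tilde y_iq_i$.

**Phase 2** (optimism, remaining rounds). If $\sigma=0$, then $\tilde\theta=\theta$ and we play an optimal action. Otherwise we run OFUL (Abbasi-Yadkori et al., 2011) centered at $\tilde\theta$. With $\lambda=2/(nd^2)$, and with sums taken over the earlier rounds of this phase, put

$$V_t=\lambda I+\sum_sx_sx_s^\top,\qquad\hat\theta_t=\tilde\theta+V_t^{-1}\sum_sx_s(y_s-x_s^\top\tilde\theta).$$

Play an action maximizing $x^\top\hat\theta_t+\beta\,|V_t^{-1/2}x|$, where

$$\beta=\sigma\Big(\sqrt{d\log\big(T(1+T/\lambda)\big)}+\sqrt d+\sqrt{2\log T}\Big).$$

**Remark 3.1 (Randomization).** The random start is essential. Let $\sigma=0$ and consider a deterministic algorithm on any action set. Choose $\theta$ of norm $B$ orthogonal to the first $d-1$ actions it plays when all rewards are zero. Then $R_{d-1}(\theta)+R_{d-1}(-\theta)=2(d-1)B$.

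### 3.2 Regret upper bound

Write $\psi(t)=\min(1,d\log^2d/t^2)$. The proofs for this section are in Appendix A.

**Lemma 3.1.** *With exact answers, $\mathbb E[\operatorname{gap}_\theta(\hat x_i)]=O(\|\theta\|\psi(i))$ for all $\theta$ and all $i\le d$.*

**Theorem 3.1.** *Run LTO on $\mathcal X_d$, and let $\theta\in\mathbb R^d$ be arbitrary. If $\sigma=0$, then $r_t(\theta)=O(\|\theta\|\psi(t))$ for every $t$. For every $\sigma\ge0$,*

$$R_T(\theta)=O\Big(\|\theta\|\sqrt d\log d+\sigma d\sqrt T\log(dT)+\sigma d^3\log^{3/2}(dT)\Big).$$

The first claim matches Theorem 2.1 up to logarithms. The second shows that the coefficient of $\|\theta\|$ stays within a factor $\log d$ of Corollary 2.1 under noise. We do not claim that the terms in $\sigma$ are optimal.

### 3.3 Explore-then-commit algorithms

Consider an algorithm that repeats the action $x_{T_c}$ from a stopping time $T_c\ge1$ onward. Zhang et al. (2025, Appendix B) analyze such algorithms by charging each exploration round the largest possible gap. Over the ball of radius $B$, and up to a constant, this gives the bound

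$$W_T=\sup_{\|\theta\|\le B}\Big\{B\,\mathbb E[T_c]+T\,\mathbb E[\operatorname{gap}_\theta(x_{T_c})]\Big\}.$$

Our results determine how small it can be.

**Corollary 3.1.** *For $\sqrt d\le T\le d^2$, every such algorithm, on every action set, satisfies*

$$W_T=\Omega\big(B\,(dT/\log^2d)^{1/3}\big).$$

*On $\mathcal X_d$ with $\sigma=0$, one can achieve $W_T=O\big(B\,(dT\log^2d)^{1/3}\big)$. For $T\ge d^2$, we have $W_T=\Omega(dB)$ on every action set.*

## 4 Conclusion

Up to logarithms, $d/t^2$ is the fastest learning curve that any $d$-dimensional action set allows between rounds $\sqrt d$ and $d/10$. The nuclear-norm ball attains it throughout this range.

Our bounds on the curve differ by a factor $\log^2d$ for $t\le d^{2/3}/200$, and by $\log^4d$ beyond. We do not know whether some action set avoids the logarithm of the Lanczos method. We also leave open how small the coefficients of $\|\theta\|$ and $\sigma\sqrt T$ can be on the same action set.

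## A Proofs for Section 3

**Proof of Lemma 3.1.** We recall the Chebyshev argument. By homogeneity, assume $\|\theta\|=1$. For $i<8n$ the claim is trivial.

Otherwise let $j=\lfloor i/(4n)\rfloor\le n$. Since $(2j+1)n\le i-1$, the action $\hat x_i$ is at least as good as the recommendation from $\mathcal K_j$. Hence

$$\operatorname{gap}_\theta(\hat x_i)\le1-\max\{v^\top Mv:\ v\in\mathcal K_j,\ |v|=1\}.$$

Let $\eta=(5\log n/j)^2$. We may assume $\eta<1$. Put $f(z)=P_j(z/(1-\eta))$, where $P_j$ is the Chebyshev polynomial of degree $j$. Then $|f|\le1$ on $[0,1-\eta]$, and

$$f(1)\ge\tfrac12(1+\sqrt{2\eta})^j\ge\tfrac12e^{0.8j\sqrt\eta}=n^4/2 .$$

With probability at least $1-n^{-2}$, the component of $v_0$ along a top eigenvector of $M$ has absolute value at least $n^{-5/2}$. In that case $|f(M)v_0|^2\ge n^3/4$, and the eigenvalues below $1-\eta$ contribute at most $1$ to this quantity. The expected gap is thus at most $\eta+4n^{-3}+n^{-2}=O(d\log^2d/i^2)$. ∎

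**Proof of Theorem 3.1.** Let $\tau=\sigma/\sqrt\lambda\le\sigma d^{3/2}$. We have $\tilde y_i=q_i^\top\theta+\tau\zeta_i$, with independent standard normal $\zeta_i$. By Lemma 2.1, given $v_0$, the vector $\tilde\theta-\theta=\tau\sum_i\zeta_iq_i$ has law $\mathcal N(0,\tau^2I)$.

So $\tilde\theta$ is independent of $v_0$, and the procedure has received exact answers for $\tilde\theta$. Lemma 3.1 gives

$$\mathbb E[\operatorname{gap}_\theta(\hat x_i)]\le\mathbb E[\operatorname{gap}_{\tilde\theta}(\hat x_i)]+2\,\mathbb E\|\tilde\theta-\theta\|=O\big(\|\theta\|\psi(i)+\tau\sqrt d\big).$$

Playing the perturbed actions adds at most $2\|\theta\|/d=O(\|\theta\|\psi(2d))$ per round. This proves the claim for $\sigma=0$. Since $\sum_t\psi(t)=O(\sqrt d\log d)$, it also bounds the regret of Phase 1 by $O(\|\theta\|\sqrt d\log d+\sigma d^3)$.

For Phase 2, we have $|\tilde\theta-\theta|\le\tau(\sqrt d+\sqrt{2\log T})$ with probability at least $1-1/T$. For actions of length at most one, Theorem 2 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-1/T$, for all $t\le T$,

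$$|V_t^{1/2}(\hat\theta_t-\theta)|\le\sigma\sqrt{d\log\big(T(1+T/\lambda)\big)}+\sqrt\lambda\,|\tilde\theta-\theta| .$$

On both events the right-hand side is at most $\beta$. The gap in round $t$ is then at most $2\beta b_t$, where $b_t=|V_t^{-1/2}x_t|\le d^{3/2}$. Their Lemma 11 states that

$$\sum_t\min(1,b_t^2)\le2d\log\big(1+T/(\lambda d)\big)=O(d\log(dT)).$$

Separating the rounds with $b_t>1$, we obtain $\sum_tb_t=O\big(\sqrt{dT\log(dT)}+d^{5/2}\log(dT)\big)$. Multiplying by $2\beta=O(\sigma\sqrt{d\log(dT)})$ gives the stated terms. The two failure events add at most $4\|\theta\|$. ∎

**Proof of Corollary 3.1.** Let $\omega=W_T/B\ge1$. Run the algorithm on $\theta$ and on $-\theta$ for at most $64\omega$ rounds each. Return half the difference of the committed actions, or $0$ if either run has not committed.

By Markov's inequality, the error exceeds $32\omega B/T$ with probability at most $2/64+1/32$. This is therefore a $(128\omega,32\omega/T)$-solver. Lemma 2.3 gives $\omega=\Omega(\min(\sqrt T,d))$, which settles the case $T\ge d^2$.

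For $T\le d^2$, the same bound shows that $\varepsilon=\max(32\omega/T,1/d)$ is $O(\omega/T)$. If $\varepsilon>1/500$, then $\omega=\Omega(T)=\Omega((dT)^{1/3})$. Otherwise Theorem 2.2 gives $\omega=\Omega(\sqrt{dT/\omega}/\log d)$, which is the claim.

For the upper bound, run LTO and commit in round $\lceil(dT\log^2d)^{1/3}\rceil$. ∎

## B Proof details for Section 2

**Proof of Lemma 2.1.** The inverse map computes $y_i=q_i^\top\theta$ successively. For fixed $y_1$, the remaining coordinates define a map of the same type onto $q_1^\perp$. By induction on $d$ and Fubini's theorem, Lebesgue measure is preserved. The map also preserves the Euclidean norm, and hence the Gaussian measure.

Given a procedure, orthonormalize its queries and discard the redundant ones. The number $\kappa$ that remain is a stopping time for $(y_i)$. Complete them to a basis using only $y_1,\dots,y_\kappa$.

For (a), the coordinates after $\kappa$ are independent standard normal variables given the earlier ones. For (b), on each set $\{\kappa=i\}$ the map fixes $y_1,\dots,y_i$ and translates the other coordinates by a function of these. ∎

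**Proof of Lemma 2.2.** (a) The function $b\mapsto\mathbb E\,N(b+\Pi_Eg)^p$ is even and convex, so it is smallest at $0$. For $E\subset E'$, condition on $(\Pi_{E'}-\Pi_E)g$ to get monotonicity.

(b) We use Gaussian hypercontractivity (Ledoux and Talagrand, 1991, Section 3.2). It states that, for a centered Gaussian vector $Z$ and $1<p\le q$, the $L^q$ norm of $N(Z)$ is at most $\sqrt{(q-1)/(p-1)}$ times its $L^p$ norm. Thus $\mathbb E\,N(\Pi_Eg)^{2p}\le3^pm(E)^{2p}$. Divide by $(6m(E))^p$.

(c) The function $\nu(A)=(\mathbb E\,N(Ag)^p)^{1/p}$ is a norm on matrices. Choose coordinates in which the identity maximizes $|\det A|$ subject to $\nu(A)\le1$. Then $\nu(I)=1$ and, for $s>0$,

$$(1+s)^{\dim E}=\det(I+s\Pi_E)\le\nu(I+s\Pi_E)^d\le(1+s\,m(E))^d .$$

Letting $s\to0$ gives $\dim E\le d\,m(E)$. ∎

**Proof of Lemma 2.3.** We may assume that $k<d$ is an integer, that $s=1-\varepsilon-2/d$ is positive, and that the solver makes exactly $k$ orthonormal queries. Let $U$ be the unit ball of $\|\cdot\|$.

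Fix the seed, and let $F_y$ be the affine space of inputs with answers $y$. By Lemma 2.1, if $\theta$ is uniform on $sU$, the answers have density

$$\frac{\operatorname{vol}_{d-k}(sU\cap F_y)}{s^d\operatorname{vol}_d(U)}=s^{-k}\,\frac{\operatorname{vol}_{d-k}(U\cap s^{-1}F_y)}{\operatorname{vol}_d(U)}\le s^{-k}\,\frac{\operatorname{vol}_{d-k}(U\cap F_y)}{\operatorname{vol}_d(U)} .$$

The inequality holds because, by Brunn–Minkowski, the volume of parallel sections of $U$ is an even log-concave function of the offset.

The event $\{x^\top\theta\le s\}$ is determined by the answers, and it is certain when $\theta\in sU$. It therefore has probability at least $s^k$ when $\theta$ is uniform on $U$. On this event, either $\|\theta\|\le1-2/d$ or the solver fails. Averaging over the seed,

$$1-k(\varepsilon+2/d)\le s^k\le e^{-2}+1/16<1/5 .\qquad∎$$

**Proof of Proposition 2.1.** We may assume $k\le d/96$. Set

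$$p=\frac d{2k}\ge48,\qquad s=\max\Big(12\varepsilon,\frac4p\Big)\le\frac1{12}.$$

Choose coordinates by Lemma 2.2(c), so that $\mathbb E\|g\|^p=1$. Rescale the solver to have error at most $s$ on inputs of norm at most $12$. Its value $Y=x^\top\theta$ is determined by the seed and the answers, and always satisfies $Y\le\|\theta\|$.

First take $\theta=g$. By Lemmas 2.1(a) and 2.2, the conditional mean of $\|g\|^p$ given the seed and the answers is at least $(1-k/d)^p\ge1/2$. If $Y<1-2s$, then $\|g\|\le1-s$, or $\|g\|>6$, or the solver has failed on a valid input. Hence

$$\tfrac12\,\mathbb P(Y<1-2s)\le\mathbb E\big[\|g\|^p\,\mathbf 1\{Y<1-2s\}\big]\le e^{-4}+2^{-p}+\tfrac1{16}\le\tfrac18 .$$

It follows that $1-2s\le\|g\|\le6$ with probability at least $3/4-6^{-p}$.

Now take $\theta=(1+6s)g$. With probability at least $1/2$,

$$Y\ge(1+6s)(1-2s)-s\ge1+2s .$$

Under $\theta=g$, Markov's inequality bounds the probability of $\{Y\ge1+2s\}$ by $(1+2s)^{-p}\le e^{-ps}$.

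We may take the queries to be orthonormal. The answers are then independent $\mathcal N(0,(1+6s)^2)$ variables in one case and independent $\mathcal N(0,1)$ variables in the other. Their relative entropy is at most $36s^2k$. By data processing,

$$36s^2k\ge ps/2-\log2\ge ps/4 .$$

Thus $d\le288k^2\max(12\varepsilon,8k/d)$, which implies the claim. ∎
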